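# Nearly Tight Query Bounds for Memory-Limited Oblivious Block Methods in Zeroth-Order Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random block updates reduce the cost of a zeroth-order step to $\mathcal O(1)$ queries. Jin et al. (2025) showed that they find an $\epsilon$-stationary point of a smooth nonconvex problem with black-box constraints in $\mathcal O(d/\epsilon^4)$ queries. We ask how far a different update rule can improve this bound. We consider methods that open one coordinate per query, in an order independent of the observed values, and carry $o(d)$ search directions and $o(d^2)$ bits between queries. For each small $\epsilon$ and all sufficiently large $d$, every such method needs $\Omega(d/\epsilon^{5/2})$ queries, and $\Omega(d/\epsilon^3)$ queries for Moreau stationarity. This holds even with $\mathcal O(d)$ linear constraints and an exact oracle. The required dimension is exponential in a power of $1/\epsilon$ for general orders, including uniformly random blocks, and polynomial for the cyclic order. Both bounds are attained up to a factor $\log^2(1/\epsilon)$ for every block size, with memory nearly linear in the number of variables and constraints for fixed $\epsilon$. In contrast, a cyclic method that stores the constraint Jacobian needs only $\mathcal O(d/\epsilon^2)$ queries.

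## 1 Introduction

Many systems can be evaluated but not differentiated. Optimizing such a system leads to the problem

$$\min_{x\in\mathbb R^d}h(x)\qquad\text{s.t. } c_j(x)\le0,\quad j=1,\dots,m,\tag{1}$$

where a query at $x$ returns $h(x)$ and the vector $c(x)$. The functions are smooth and may be nonconvex.

Jin et al. (2025) proposed two primal-dual methods for (1), ZOB-GDA and ZOB-SGDA. Each step samples $b$ coordinates and spends $b+1$ queries on the corresponding partial derivatives of the Lagrangian. ZOB-SGDA needs $\mathcal O(d/\epsilon^4)$ queries for every $b$, matching the full-gradient method of Xu et al. (2024). The authors leave open what other primal-dual rules can achieve with block updates, and how the complexity depends on $b$.

One might expect the answer to be $d$ times the first-order complexity of nonconvex-concave min-max optimization. That product is not a valid lower bound. A first-order oracle returns one linear combination of the constraint gradients, whereas $d+1$ value queries reveal all of them. A method that keeps this Jacobian needs only $\mathcal O(d/\epsilon^2)$ queries. ZOB-GDA and ZOB-SGDA observe the same columns but discard each one after use. This suggests the following question: *what is the best query complexity of a block method that cannot store the Jacobian?* We answer it, up to logarithmic factors, for oblivious block selection in high dimension.

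### 1.1 Main Contributions

Following Jin et al., we measure stationarity through the problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}f(x,y),\qquad f(x,y)=h(x)+y^{\mathsf T}c(x),\qquad \mathcal Y=\{y:0\le y\le\bar y\}.$$

**Table 1.** Query bounds for oblivious block methods with $m\le 4d$.

| Result | Memory for fixed $\epsilon$ | Stationarity | Moreau stationarity |
|---|---|---|---|
| Jin et al. (2025) | nearly linear | $\mathcal O(d/\epsilon^4)$ | $\mathcal O(d/\epsilon^6)$ |
| Theorem 1, large $d$ | $o(d^2)$ bits | $\Omega(d/\epsilon^{5/2})$ | $\Omega(d/\epsilon^3)$ |
| Theorem 2(a) | nearly linear | $\tilde{\mathcal O}(d/\epsilon^{5/2})$ | $\tilde{\mathcal O}(d/\epsilon^3)$ |
| Theorem 2(b), cyclic | nearly quadratic | $\mathcal O(d/\epsilon^2)$ | $\mathcal O(d/\epsilon^2)$ |

Note: $\tilde{\mathcal O}$ hides only powers of $\log(1/\epsilon)$. Theorem 1 allows $o(d)$ stored search directions. The $\epsilon^{-6}$ bound also assumes that $f$ is Lipschitz.

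**A Lower Bound for Arbitrary Update Rules.** Theorem 1 is our main result. The method may apply any function to its memory and the exact oracle answer, so it may sketch, compress or encode the columns it sees. The main difficulty is that a random schedule reads every column many times, in changing company. We handle this by expanding a hidden matrix product according to the access patterns of the columns. Almost all of the expansion consists of pointer-chasing problems whose players speak in the wrong order.

**Matching Rates and a Memory Separation.** Theorem 2 implements known algorithmic ideas in the same model. It shows that the lower bounds are nearly attained for every block size, and that they fail with nearly quadratic memory. Thus the exponent $4$ of ZOB-SGDA can be lowered to $5/2$, and no further, within the class covered by Theorem 1.

### 1.2 Related Work

**Nonconvex-Concave Optimization.** Li et al. (2026) give tight rates for several variants of gradient descent ascent. Pan et al. (2026) prove that the deterministic first-order complexities are $\Theta(\epsilon^{-5/2})$ for game stationarity and $\Theta(\epsilon^{-3})$ for Moreau stationarity; see also Wu et al. (2026) and Zhang et al. (2026). Our objective uses the hidden zero-chain of Carmon et al. (2020), lengthened by inner chains as in Li et al. (2021). Stages with an entrance, an exit and a norm-budgeted weighted correction appear in Pan et al. Our inner chains are hard for a different reason: their matrices are fully observable but cannot be remembered.

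**Zeroth-Order Optimization.** The $\epsilon^{-2}$ rate with full Jacobians comes from the prox-linear method (Drusvyatskiy and Paquette, 2019). Davar and Grapiglia (2024) study finite-difference Jacobians for composite problems. Xia and Yuan (2026) prove an $\Omega(d/\epsilon^2)$ bound for unconstrained problems in high dimension, with exact values and unrestricted algorithms. Theorem 2(b) is therefore optimal in that regime.

**Memory Lower Bounds.** Memory-query tradeoffs are known for nonsmooth convex optimization (Marsden et al., 2022; Menart et al., 2026), and memory bounds are known for one-pass regression (Sharan et al., 2019; Dagan et al., 2019). We borrow three ideas from complexity theory: grouping inputs by access pattern (Alon and Maass, 1988; Beame et al., 2003), pointer chasing (Nisan and Wigderson, 1993), and testing a short message against many independent challenges (see Chung et al., 2020). A single group of columns is too small to affect an approximate solution, so our argument sums over all sequences of groups.

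## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$th coordinate vector. Norms are Euclidean unless indicated, and $\mathcal P_{\mathcal Y}$ is the projection onto $\mathcal Y$. All maps are Borel.

### 2.1 Assumptions and Stationarity Measure

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^d\times\mathcal Y$, and $\|\bar y\|\le D$. The function $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$ satisfies $\Phi(0)-\inf\Phi\le\Delta$.

This is the setting in which ZOB-SGDA is analyzed. We fix $L,D,\Delta>0$ and take $\epsilon$ sufficiently small in terms of them. Define

$$\mathfrak g(x,y)=\begin{pmatrix}\nabla_xf(x,y)\\ \beta^{-1}\big(y-\mathcal P_{\mathcal Y}[y+\beta c(x)]\big)\end{pmatrix},\qquad \Phi_{1/2L}(x)=\min_{x'}\{\Phi(x')+L\|x'-x\|^2\}.$$

**Definition 1.** A point $x$ is *$\epsilon$-Moreau-stationary* if $\|\nabla\Phi_{1/2L}(x)\|\le\epsilon$. It is *$\epsilon$-stationary* if it is $\epsilon$-Moreau-stationary or if $\|\mathfrak g(x,y)\|\le\epsilon$ for some $y\in\mathcal Y$ and $\beta\in(0,1/L]$.

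To treat the two goals together, put

$$N_\epsilon=\frac{L\Delta}{\epsilon^2}\sqrt{\frac{LD}{\epsilon}}\ \text{ for stationarity},\qquad N_\epsilon=\frac{L\Delta}{\epsilon^2}\cdot\frac{LD}{\epsilon}\ \text{ for Moreau stationarity}.$$

### 2.2 Block Methods with Limited Memory

**Definition 2.** An *$(S,q)$-block method* keeps a state of $S$ bits and has free access to a clock and a random seed. Its state after step $t$ specifies a subspace $Z_t\subseteq\mathbb R^d$ of dimension at most $q$, with $Z_0=\{0\}$. At step $t$, it selects a coordinate $i_t$ and queries a point

$$x^t\in Z_{t-1}+\mathbb Re_{i_t}.$$

Its new state is any function of the old state and the exact answer $(h(x^t),c(x^t))$, subject to $Z_t\subseteq Z_{t-1}+\mathbb Re_{i_t}$.

We call $(i_t)$ the *schedule*. The method is *oblivious* if the seed determines the schedule. It is *cyclic* if the schedule repeats $1,\dots,d$. It *has at most $M$ schedules* if, for each seed, at most $M$ schedules can occur within the query budget.

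In finite precision and started at the origin, ZOB-GDA and ZOB-SGDA are oblivious block methods for every $b$. They store $\mathcal O(d+m)$ numbers, and $Z_t$ is spanned by the current iterate and its partially updated copy. Larger $q$ permits momentum, averaging and extra-gradient steps.

A method succeeds when it queries a point meeting its goal. An output computed from the final state can be assembled and queried in $d$ further steps, so this convention does not affect our bounds.

## 3 Lower Bounds for Block Methods

### 3.1 Instance Design

We first build a normalized instance. Its parameters are integers $T\ge1$, $K\ge2$ and $w\ge 2T$, and reals $J\in[1,K]$ and $\Lambda\ge5JK$. The variable consists of $3K$ layers $x_1,\dots,x_{3K}\in\mathbb R^w$.

**Constraints.** Take orthogonal $w\times w$ matrices $U_1,\dots,U_K$ and put $W=U_K\cdots U_1$. For $j\in[3K-1]$, let

$$(Ax)_j=\begin{cases}x_{j+1}-U_{j-K}x_j,&K<j\le2K,\\ x_{j+1}-x_j,&\text{otherwise.}\end{cases}$$

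By Kashin (1977), there is an absolute $\kappa\in(0,1)$ such that, for every $n$, some linear isometry $Q:\mathbb R^n\to\mathbb R^{2n}$ satisfies $\|Qa\|_1\ge2\kappa\sqrt n\|a\|$ for all $a$. Fix one for $n=(3K-1)w$, and set

$$c(x)=(QAx,-QAx),\qquad m=4n,\qquad \bar y=\frac{\Lambda}{\kappa\sqrt m}\mathbf 1 .$$

Then $\|\bar y\|=\Lambda/\kappa$ and

$$\max_{y\in\mathcal Y}y^{\mathsf T}c(x)\ge\Lambda\|Ax\|.\tag{2}$$

**Objective.** Take orthonormal $g_1,\dots,g_T\in\mathbb R^w$. The entrance and exit of stage $i$ are

$$u_i(x)=\frac1{\sqrt K}\sum_{j\le K}\langle g_i,x_j\rangle,\qquad v_i(x)=\frac1{\sqrt K}\sum_{j>2K}\langle Wg_i,x_j\rangle .$$

Let $\chi$ vanish on $(-\infty,1]$ and have derivative $\min\{1,t-1\}$ for $t\ge1$. Put

$$\varphi(t)=\chi(t+4)-\chi(t-2),\qquad \psi(t)=8\big(\chi(t)-\chi(t-1)\big).$$

With $v_0=3/2$ and $\chi$ acting entrywise, define

$$F(u,v)=\sum_{i=1}^T\big[\chi(-u_i)-\psi(v_{i-1})\varphi(u_i)\big],$$

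$$G(s)=\max\Big\{\langle\omega,s\rangle-\tfrac12\|\omega\|^2:\ \omega\in[0,1]^T,\ \|\omega\|\le J\Big\},$$

$$H(u,v)=F(u,v)-G\big(\chi(u)-\chi(v)\big).$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a sufficiently large absolute constant $C_0$, let

$$h(x)=\zeta\Big(\frac{\|x\|}R\Big)H(u(x),v(x))+\frac\mu2\|x\|^2,\qquad \mu=\frac1{600(T+\Lambda)},\qquad R=\frac{C_0\sqrt T}{\mu}.$$

Let $h^{[i]}$ be obtained from $h$ by replacing $u_{i+1},\dots,u_T$ and $v_i,\dots,v_T$ with zero. It depends on the hidden data only through $g_1,\dots,g_i$ and $Wg_1,\dots,Wg_{i-1}$.

**Lemma 1.** *The instance has the following properties.*

1. *Its Lagrangian is $L_0$-smooth for an absolute $L_0\ge1$, and $\Phi(0)-\inf\Phi\le48T$.*
2. *We have $h(x)=h^{[i]}(x)$ if $\|x\|\ge2R$, or if*
$$|u_j(x)|\le1\ \text{ for } j>i\qquad\text{and}\qquad|v_j(x)|\le1\ \text{ for } j\ge i.\tag{3}$$
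3. *If $y\in\mathcal Y$, $\|\nabla_xf(x,y)\|\le1/12$ and $\Phi(x)-f(x,y)\le\Lambda J/(4K)$, then $\|x\|<R$ and $v_T(x)\ge3/2$.*

The proof is in Appendix A.

### 3.2 Lower Bound Results

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that the following holds for either goal in Definition 1 and all sufficiently small $\epsilon$.*

*(a) Let $\gamma=\exp(-\epsilon^{-C})$ and $d\ge\gamma^{-2}$. There is a distribution on instances satisfying Assumption 1, with $m\le4d$ linear constraints, that has the following property. Every $(S,q)$-block method with*
$$S\le\gamma d^2,\qquad q\le\gamma d,$$
*and at most $e^{\gamma d}$ schedules succeeds within $c_0dN_\epsilon$ queries with probability at most $e^{-\gamma d}$.*

*(b) For cyclic methods, the same statement holds with $\gamma=\epsilon^C$.*

The proof is in Appendix B. By Lemma 1, a method must find a vector correlated with $Wg_i$ before it can see $g_{i+1}$. A method that has stored $A$ computes $Wg_i$ without further queries. We show that a method with limited memory needs $\Omega(Kd)$ queries for this at every stage, despite all its earlier readings of $A$.

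## 4 Matching Upper Bounds

### 4.1 Algorithm Design

The first method combines dual smoothing with an accelerated proximal point scheme, as in Kong and Monteiro (2021). Define

$$\Psi(x)=\max_{y\in\mathcal Y}\Big\{f(x,y)-\frac\sigma2\|y\|^2\Big\},\qquad y_\sigma(x)=\mathcal P_{\mathcal Y}[c(x)/\sigma].$$

Take $\sigma=\epsilon/(2D)$ for stationarity and $\sigma=\epsilon^2/(8LD^2)$ for Moreau stationarity. Starting from $z_0=0$, compute $z_{j+1}$ by running Nesterov's method on $\Psi+L\|\cdot-z_j\|^2$. Each gradient $\nabla\Psi(x)=\nabla_xf(x,y_\sigma(x))$ is assembled from block finite differences at $x$. Unsampled entries are set to zero.

The second method stores finite-difference estimates of $\nabla h(x)$ and the Jacobian of $c$, and takes a prox-linear step.

### 4.2 Convergence Results

Let $B=\log(dmV/\epsilon)$, where $V\ge2+|h(0)|+\|c(0)\|$ is a known bound.

**Theorem 2.** *Suppose Assumption 1 holds and $\epsilon$ is sufficiently small.*

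*(a) For either goal, the first method is an oblivious block method with $q=\operatorname{poly}(1/\epsilon)$ and $S=\operatorname{poly}(1/\epsilon)(d+m)B$. With the cyclic schedule, it succeeds within $\mathcal O(dN_\epsilon\log(1/\epsilon))$ queries. With independent uniform blocks of any size $b\in[d]$, it succeeds with probability at least $0.9$ within $\mathcal O(dN_\epsilon\log^2(1/\epsilon))$ queries.*

*(b) The second method is a cyclic block method with $q=2$ and $S=\mathcal O(dmB)$. It queries an $\epsilon$-Moreau-stationary point within $\mathcal O(dL\Delta/\epsilon^2)$ queries.*

The proof is in Appendix C.

## 5 Discussions

First, consider the block size. For uniformly random blocks, Theorems 1(a) and 2(a) match up to $\log^2(1/\epsilon)$ for every $b$. In this high-dimensional regime, the choice of $b$ therefore changes the optimal worst-case complexity by at most that factor. The lower bound also applies to guarantees in expectation, since $\mathbb E\|\mathfrak g\|\le\epsilon/2$ gives $\|\mathfrak g\|\le\epsilon$ with probability at least $1/2$.

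Second, Theorem 1(a) permits some adaptivity. Suppose a method reads whole blocks from a fixed partition into blocks of size $b$, choosing them greedily or by any other rule. It then has $\exp(\mathcal O(dN_\epsilon b^{-1}\log d))$ schedules, so it is covered once $b/\log d$ is large in terms of $\epsilon$.

Third, we do not prove a bound for unrestricted adaptive coordinates or for dense random directions. Our instance is not suited to the former, because a method that learns the layout can read the layers in order and apply $W$ in one sweep. We also do not impose the global Lipschitz condition used in the analysis of ZOB-GDA.

## 6 Conclusion

In sufficiently high dimension and with $\mathcal O(d)$ constraints, oblivious block methods with $o(d^2)$ bits and $o(d)$ stored directions have query complexity $\tilde\Theta(d/\epsilon^{5/2})$. For Moreau stationarity, the complexity is $\tilde\Theta(d/\epsilon^3)$. Storing the Jacobian reduces both to $\mathcal O(d/\epsilon^2)$. Two questions remain: whether polynomial dimension suffices for random blocks, and whether the separation survives unrestricted queries.

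# Appendices

## A Proof of Lemma 1

Orthogonal changes of variables turn $A$ into the incidence matrix of a path on $3K$ vertices, tensored with $I_w$. Its nonzero singular values lie in $[2\sin(\pi/(6K)),2]\subseteq[1/K,2]$. The $2T$ linear forms $u_i,v_i$ have orthonormal gradients, and $u=v$ on $\ker A$. Writing $x^\perp$ for the component of $x$ orthogonal to $\ker A$, we get

$$\|x^\perp\|\le K\|Ax\|,\qquad\|u(x)-v(x)\|\le\sqrt2K\|Ax\|.\tag{4}$$

Let $\pi_i\in\ker A$ have first layer $g_i/\sqrt K$. These vectors are orthogonal, with $\|\pi_i\|^2=3$ and $u(\pi_i)=v(\pi_i)=e_i$.

The functions $\varphi$ and $\psi$ are nondecreasing and constant on $[4,\infty)$. Their ranges are $[0,6]$ and $[0,8]$, respectively. Moreover, $\varphi'=1$ on $[-2,3]$, $\psi=0$ on $(-\infty,1]$, and $\psi(3/2)=1$. Hence every partial derivative of $F$ is nonpositive, and it vanishes when its own variable is at least $4$.

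Put $s=\chi(u)-\chi(v)$ and $\omega=\nabla G(s)$. The vector $\omega$ is the projection of $s$ onto $\{\omega\in[0,1]^T:\|\omega\|\le J\}$. In particular, $\omega_i=0$ when $s_i\le0$. We have

$$\partial_{u_i}H=\partial_{u_i}F-\omega_i\chi'(u_i),\qquad\partial_{v_i}H=\partial_{v_i}F+\omega_i\chi'(v_i).\tag{5}$$

**Parts 1 and 2.** The summands of $F$ involve disjoint pairs of variables and have bounded, Lipschitz gradients. The vectors $\omega$, $\chi'(u)$ and $\chi'(v)$ have entries in $[0,1]$ and are $\mathcal O(1)$-Lipschitz in $(u,v)$. Thus $H$ is $\mathcal O(1)$-smooth and $\|\nabla H\|=\mathcal O(\sqrt T)$.

Since $H(0,0)=-5/2$, we have $|H|=\mathcal O(R\sqrt T)$ on $\|x\|\le2R$. For any $R\ge\sqrt T$, the first term of $h$ is therefore $\mathcal O(1)$-smooth, with gradient norm at most $C_1\sqrt T$ for an absolute $C_1$. Take $C_0=C_1+1$. As $\mu\le1$ and the linear map $c$ has norm at most $2\sqrt2$, the Lagrangian is $\mathcal O(1)$-smooth.

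Next, $F\ge-48T$, and (4) gives $G(s)\le J\|u-v\|\le\Lambda\|Ax\|$. By (2), $\Phi\ge-48T$, while $\Phi(0)<0$. This proves part 1. Part 2 holds because $\chi$ and $\psi$ vanish on $(-\infty,1]$ and $\zeta$ vanishes on $[2,\infty)$.

**Part 3.** Let $e=\nabla_xf(x,y)$ and $\Gamma=\Lambda J/(4K)$. Then $\mu\Gamma\le1/2400$, and (2) gives

$$y^{\mathsf T}c(x)\ge\Lambda\|Ax\|-\Gamma.\tag{6}$$

*Step 1: The cutoff is inactive.* Taking the inner product of $e$ with $x$ yields
$$\mu\|x\|^2\le(C_1\sqrt T+1/12)\|x\|+\Gamma.$$
Thus $\mu\|x\|\le C_1\sqrt T+1/12+\sqrt{\mu\Gamma}<\mu R$.

*Step 2: The regularizer has a small gradient.* Let $x^*=4\sum_i\pi_i$, so that $c(x^*)=0$ and $\|x^*\|\le7\sqrt T$. The sign property of $F$ gives $\langle\nabla F,(u-4\mathbf 1,v-4\mathbf 1)\rangle\ge0$. The function $t\mapsto\chi'(t)(t-4)$ is $3$-Lipschitz. Hence (4) and (5) imply

$$\langle\nabla H,(u-4\mathbf 1,v-4\mathbf 1)\rangle\ge-3J\|u-v\|\ge-\Lambda\|Ax\|.$$

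Taking the inner product of $e$ with $x-x^*$ and using (6), we obtain

$$\mu\|x-x^*\|^2\le\big(1/12+\mu\|x^*\|\big)\|x-x^*\|+\Gamma.$$

It follows that $\mu\|x\|\le1/12+2\mu\|x^*\|+\sqrt{\mu\Gamma}\le1/6$. Therefore $\|e-\mu x\|\le1/4$.

*Step 3: Entrances and exits are close.* Define

$$\rho_i=\langle e-\mu x,\pi_i\rangle=\partial_{u_i}F+\partial_{v_i}F-\omega_i\big(\chi'(u_i)-\chi'(v_i)\big).\tag{7}$$

Then $\|\rho\|\le\sqrt3/4<1/2$. All three terms in (7) are nonpositive, since $\omega_i>0$ forces $u_i>v_i$ and $\chi$ is convex. Thus $\|\nabla F\|<1/2$ and $\|\nabla H\|\le1/2+\sqrt2J$. Taking the inner product of $e-\mu x$ with $x^\perp$ now gives

$$y^{\mathsf T}c(x)\le(3/4+\sqrt2J)K\|Ax\|\le\tfrac12\Lambda\|Ax\|.$$

By (6), $\|Ax\|\le J/(2K)$. By (4), $\|s\|\le\|u-v\|\le J$. The norm constraint on $\omega$ is then redundant, so $\omega_i=\min\{1,\max\{s_i,0\}\}$.

*Step 4: Every stage is complete.* Suppose $i$ is the first index with $v_i<3/2$. Then $\psi(v_{i-1})\ge1$. If $u_i\le3$, then $\partial_{u_i}F\le-1$. If $u_i>3$, then $s_i\ge3/2-1/8$, so $\omega_i=1$, and also $\chi'(u_i)-\chi'(v_i)\ge1/2$. In both cases $\rho_i\le-1/2$, which contradicts $\|\rho\|<1/2$. ∎

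## B Proof of Theorem 1

We use two standard facts about a uniform unit vector $g$ in dimension $n$. For fixed $\|z\|\le1$,

$$\mathbb P(|\langle z,g\rangle|>\eta)\le2e^{-\eta^2n/2}.\tag{8}$$

For a fixed orthogonal projection $P$ and an absolute $c_1>0$,

$$\mathbb P\big(\big|\|Pg\|^2-\operatorname{rank}(P)/n\big|>\eta\big)\le2e^{-c_1\eta^2n}.\tag{9}$$

### B.1 A Supporting Lemma on Pointer Chasing

Let $E_0,\dots,E_K$ be Euclidean spaces of dimension at least $n$. Fix linear maps $M_k:E_{k-1}\to E_k$ of norm at most one. Player $k\in[K]$ holds a Haar orthogonal map $O_k$ of $E_k$, and $g$ is uniform on the unit sphere of $E_0$. These inputs are independent. Put

$$\xi_0=g,\qquad\xi_k=O_kM_k\xi_{k-1}.$$

A protocol has at most $r$ rounds and a fixed sequence of speakers. The speaker $k$ publishes an $S$-bit string, computed from $O_k$ and the public record. The string and the round number specify a subspace of $E_k$ of dimension at most $q$. The exact restriction of $O_k$ to that subspace is also published. At a fixed moment between rounds, $g$ is published.

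**Lemma 2.** *Let $\eta\in(0,1)$ and $\ell=\lfloor\eta^3n/(200K)\rfloor$. Suppose that*

$$\max\{rS,n\}\le\ell^2,\qquad rq\le\ell.\tag{10}$$

*Suppose also that the speakers after the publication of $g$ do not contain $1,2,\dots,K$ as a subsequence. Then every function $z$ of the final record with $\|z\|\le1$ satisfies*

$$\mathbb P\big(|\langle z,\xi_K\rangle|>(2K+1)\eta\big)\le(3K+2)e^{-\eta^2n/8}.$$

**Proof.** *Step 1: Describe the conditional law.* Fix a moment in the protocol and a possible tuple $\mathbf s$ of strings up to that moment. Let $V_k$ be the sum of the subspaces that $\mathbf s$ specifies for player $k$. Then $\dim V_k\le\ell$.

Condition on all the restrictions $O_k|_{V_k}$, and on $g$ if it has been published. The inputs remain independent. The law $\mathcal L_k$ of $O_k$ is Haar measure conditioned on its restriction to $V_k$.

Under this conditioning, the record that would accompany $\mathbf s$ is fixed. Each player can check its own strings against that record. The event that the strings equal $\mathbf s$ is therefore a product event $\bigcap_k\{O_k\in\mathcal R_k\}$.

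Consequently, the inputs are independent given the record, and $O_k$ has law $\mathcal L_k(\cdot\mid\mathcal R_k)$. Put $\theta=\prod_k\mathcal L_k(\mathcal R_k)$, the conditional probability of $\mathbf s$. Summing over $\mathbf s$ shows that the realized value satisfies

$$\mathbb P(\theta<e^{-2\ell^2})\le2^{rS}e^{-2\ell^2}\le e^{-\ell^2}.\tag{11}$$

*Step 2: Set up the induction.* Let $t_0$ be the moment when $g$ is published. Let $t_k$ be the first round after $t_{k-1}$ in which player $k$ speaks, or $\infty$ if there is none. Let $\mathcal H_k$ be the record just before $t_k$. By hypothesis, $\mathcal H_K$ is the final record. Define

$$\alpha_k=\sup_{\|z\|\le1}\mathbb P\big(|\langle z,\xi_k\rangle|>(2k+1)\eta\mid\mathcal H_k\big),\qquad p_k=\mathbb E\alpha_k.$$

The supremum may be taken over a countable dense set. Hence $p_k$ is also the supremum of the unconditional probability over functions $z(\mathcal H_k)$ of norm at most one. By (8), $p_0\le2e^{-\eta^2n/2}$.

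*Step 3: Advance one pointer.* Fix such a function $z(\mathcal H_k)$ and condition on $\mathcal H_{k-1}$. Let $X$ collect all inputs other than $O_k$. Player $k$ is silent between the two records. Thus $z$ and $a=M_k\xi_{k-1}$ are functions of $X$, which is independent of $O_k$.

Draw independent copies $X^1,\dots,X^\ell$ from the conditional law of $X$, and independently draw $O\sim\mathcal L_k$. Let

$$\mathcal E_j=\{|\langle z^j,Oa^j\rangle|>(2k+1)\eta\}.$$

The conditional law of $O_k$ has density at most $1/\theta$ with respect to $\mathcal L_k$. Jensen's inequality therefore gives

$$\mathbb P\big(|\langle z,\xi_k\rangle|>(2k+1)\eta\mid\mathcal H_{k-1}\big)^\ell\le\theta^{-1}\,\mathbb P\Big(\bigcap_{j\le\ell}\mathcal E_j\Big).\tag{12}$$

Condition on $X^1,\dots,X^{j-1}$ and on the restriction of $O$ to
$$V=V_k+\operatorname{span}(a^1,\dots,a^{j-1}).$$
This determines $\mathcal E_1,\dots,\mathcal E_{j-1}$, and $\dim V\le2\ell$.

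The unit sphere of $V$ has an $\eta$-net of size at most $(3/\eta)^{2\ell}$. If $\|P_Va^j\|>2k\eta$, some net point $z'$ satisfies $\langle M_k^{\mathsf T}z',\xi^j_{k-1}\rangle>(2k-1)\eta$. This has probability at most $(3/\eta)^{2\ell}\alpha_{k-1}$.

Otherwise, $\mathcal E_j$ requires $|\langle z^j,OP_{V^\perp}a^j\rangle|>\eta$. Given $X^j$, the vector $OP_{V^\perp}a^j$ is uniform on a sphere of radius at most one in dimension at least $n/2$. By (8), this event has probability at most $2e^{-\eta^2n/4}$.

Multiply these conditional bounds over $j$ and take the $\ell$th root in (12). By (11), $\theta^{-1/\ell}\le e^{2\ell}$ except with probability $e^{-\ell^2}$. Hence

$$p_k\le e^{-\ell^2}+e^{2\ell}\big[(3/\eta)^{2\ell}p_{k-1}+2e^{-\eta^2n/4}\big]\le(9/\eta)^{2\ell}\big(p_{k-1}+3e^{-\eta^2n/4}\big).$$

Since $2\ell K\log(9/\eta)\le\eta^2n/8$, iteration proves the lemma. ∎

### B.2 Formal Proof of Theorem 1

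**Step 1: Rescale the instance.** Let $f_0$ be the normalized Lagrangian. Put $\epsilon_*=\kappa/24$ and

$$\lambda=\frac{L_0\epsilon}{L\epsilon_*},\qquad f(x,y)=\frac{L\lambda^2}{L_0}f_0\Big(\frac x\lambda,\frac y\lambda\Big),\qquad \Lambda=\frac{\kappa D}\lambda,\qquad T=\Big\lfloor\frac{L_0\Delta}{48L\lambda^2}\Big\rfloor .$$

Scale the multiplier box by $\lambda$. Choose $J=K=\lfloor\sqrt{\Lambda/5}\rfloor$ for stationarity. Choose $J=1$ and $K=\lfloor\Lambda/5\rfloor$ for Moreau stationarity. Then Assumption 1 holds and $TK=\Theta(N_\epsilon)$. Accuracy $\epsilon$ for $f$ corresponds to accuracy $\epsilon_*$ for $f_0$, so we return to normalized units.

We claim that every successful query satisfies

$$\|x\|<2R\qquad\text{and}\qquad v_T(x)>1.\tag{13}$$

If $x$ is $\epsilon_*$-Moreau-stationary, its proximal point $\hat x$ is within $\epsilon_*/(2L_0)<1/2$ of $x$. Since $f_0$ is affine in $y$, Danskin's theorem gives a maximizer $\hat y$ of $f_0(\hat x,\cdot)$ with $\|\nabla_xf_0(\hat x,\hat y)\|\le\epsilon_*$. Lemma 1 applied at $\hat x$ yields (13).

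Suppose instead that $J=K$ and $\|\mathfrak g(x,y)\|\le\epsilon_*$. Put $y'=\mathcal P_{\mathcal Y}[y+\beta c(x)]$. Since $\beta\le1/L_0$, we have $\|\nabla_xf_0(x,y')\|\le2\epsilon_*\le1/12$. The projection inequality gives
$$\Phi(x)-f_0(x,y')\le\epsilon_*\|\bar y\|=\Lambda/24.$$
Lemma 1 again yields (13).

Let $w=\lfloor d/(3K)\rfloor$. Draw the $U_k$ independently from Haar measure, and independently draw a uniform orthonormal frame $(g_i)$. A *layout* places the $3Kw$ variables among the $d$ coordinates. The instance ignores the remaining coordinates, and $\|x\|$ refers to the variables it uses. We specify the layout below.

**Step 2: Introduce a truncated run.** Until Step 6, fix an oblivious method and its seed. Divide time into $T$ consecutive *phases*, each divided into consecutive *windows*. Let $r$ be the total number of windows.

In the *truncated run*, queries in phase $i$ are answered by $(h^{[i]},c)$. Suppose that, for every $i$, each query in phase $i$ with norm below $2R$ satisfies (3). By Lemma 1 and induction on time, the true and truncated runs then coincide. No query satisfies (13), so the method fails.

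Given the layout, the $U_k$ and $g_1,\dots,g_i$, the truncated run through phase $i$ is fixed. Each $g_j$ with $j>i$ is uniform on the unit sphere of $\{g_1,\dots,g_i\}^\perp$. By (8), each condition in (3) with $j>i$ fails at a given query of norm below $2R$ with probability at most

$$2e^{-(w-T)/(8R^2)}.\tag{14}$$

It remains to control $v_i$. For a step $t$ in phase $i$, put

$$z^t=\frac1{2R\sqrt K}\sum_{j>2K}x^t_j$$

if $\|x^t\|<2R$, and $z^t=0$ otherwise. Then $\|z^t\|\le1$, and it suffices to prove

$$|\langle z^t,Wg_i\rangle|\le\frac1{2R}.\tag{15}$$

**Step 3: Reduce one product to pointer chasing.** Fix the layout and the phase $i$. Condition on the vectors
$$\mathcal G=\big(U_k\cdots U_1g_j:\ 0\le k\le K,\ j<i\big).$$
For $k\in[K+1]$, let $F_k$ be the orthogonal complement of $\{U_{k-1}\cdots U_1g_j:j<i\}$. Given $\mathcal G$, the vector $g_i$ is uniform on the unit sphere of $F_1$. The maps $U_k:F_k\to F_{k+1}$ are uniform isometries. All of these are independent.

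Say that a window *meets* a set of coordinates if its schedule contains one of them. For each $k\in[K]$, fix a set $C_k$ of at least $n+T$ coordinates in layer $K+k$. Suppose that:

- no window meets two of these sets;
- there are no windows $j_1<\dots<j_K$ in phase $i$ such that window $j_k$ meets $C_k$ for every $k$.

Let $P_k$ project onto $E_k=F_k\cap\mathbb R^{C_k}$, which has dimension at least $n$. We claim that, under (10), every step $t$ in phase $i$ satisfies

$$\mathbb P\big(|\langle z^t,U_KP_K\cdots U_1P_1g_i\rangle|>(2K+1)\eta\big)\le(3K+2)e^{-\eta^2n/8}.\tag{16}$$

To prove this, write $U_k=U_k^0(O_k\oplus I_{E_k^\perp})$. Here $U_k^0$ has the conditional law of $U_k$, and $O_k$ is an independent Haar map of $E_k$. This preserves the joint law. Condition on all the $U_k^0$ and give $O_k$ to player $k$. Publish $g_i$ at the start of phase $i$. The objective used in each phase up to $i$ is then public during that phase.

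The players simulate the truncated run. At every window boundary, they keep two things public: the method's state, and each $O_k$ restricted to
$$\{P_kx_{K+k}:x\in Z\},$$
where $Z$ is the method's current subspace. This restriction is all the information about $O_k$ needed to evaluate $c$ on $Z$.

If a window does not meet $C_k$, its coordinates add nothing to this projected subspace. By Definition 2, all its queries can be answered without new information about $O_k$. A window meeting none of the sets can thus be simulated by everyone. A window meeting $C_k$ is simulated by player $k$, who then publishes the new state and the corresponding restriction of $O_k$.

Stop after step $t-1$, cutting the last window short if necessary. The final record determines $z^t$. The second condition on the sets $C_k$ is the speaking-order hypothesis of Lemma 2. Apply that lemma with $E_0=F_1$, $M_1=P_1$, $M_k=P_kU^0_{k-1}$ for $k\ge2$, and test vector $P_K(U_K^0)^{\mathsf T}z^t$. This proves (16).

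**Step 4: Prove part (b).** Place the layers on consecutive coordinates in decreasing order of their indices. Let each phase consist of $K-1$ sweeps. In each sweep, use one window per layer and one for the unused coordinates. Take $C_k$ to be all of layer $K+k$. The product in (16) is then $Wg_i$.

Each sweep meets these sets in the order $C_K,\dots,C_1$. Meeting them in increasing order takes $K$ sweeps, so Step 3 applies. Choose $n=w-T$ and $\eta=1/(2R(2K+1))$.

The quantities $T,K,R,r$ and $1/\eta$ are polynomial in $1/\epsilon$. For a sufficiently large absolute $C$, the hypotheses of part (b) therefore imply (10). A union bound in (14) and (16) shows that the success probability within $T(K-1)d$ queries is at most $e^{-\gamma d}$.

**Step 5: Treat an arbitrary oblivious schedule.** Now choose the layout uniformly at random. Put

$$\vartheta=\frac1{64R^2},\qquad N_0=\Big\lceil\frac{K^3T}{\vartheta}\Big\rceil .$$

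Let each phase have $KN_0$ windows of length $\lfloor d/(6N_0)\rfloor$. Then $r=TKN_0$, and the run has at least $TKd/7$ steps. For small $\epsilon$ we have $2^{-K}\le\vartheta$, because $K=\Omega(\sqrt{LD/\epsilon})$ while $R$ is polynomial in $1/\epsilon$.

Call an event *very likely* if it has probability at least $1-e^{-\gamma'd}$ for all $d\ge(\gamma')^{-2}$. Here $\gamma'\ge\exp(-\operatorname{poly}(1/\epsilon))$ must not depend on the method or its schedule.

*Access patterns.* The *type* of a coordinate is the set $\tau\subseteq[r]$ of windows in which it is scheduled. Let $\nu(\tau)$ be the fraction of all $d$ coordinates that have type $\tau$. Merge the types with $\nu(\tau)<\vartheta/(K2^r)$ into one symbol $*$, so that $\nu(*)\le\vartheta/K$. Let $\mathcal T$ be the resulting set of symbols.

Call $\boldsymbol\tau=(\tau_1,\dots,\tau_K)\in\mathcal T^K$ *bad* for phase $i$ if one of the following holds:

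1. Some $\tau_k$ equals $*$.
2. Two of the types intersect.
3. There are windows $j_1<\dots<j_K$ in phase $i$ with $j_k\in\tau_k$ for every $k$.

A fixed window belongs to the type of a random coordinate with probability at most $1/(6N_0)$. Therefore

$$\nu^{\otimes K}(\mathrm{bad})\le\vartheta+\binom K2\frac r{(6N_0)^2}+\binom{KN_0}K(6N_0)^{-K}\le2\vartheta+(e/6)^K\le3\vartheta.\tag{17}$$

*The expansion.* For $\tau\ne*$, let $C_{k,\tau}$ be the set of coordinates of type $\tau$ in layer $K+k$. Let $P_{k,\tau}$ project onto $F_k\cap\mathbb R^{C_{k,\tau}}$. These subspaces are mutually orthogonal. Let $P_{k,*}$ project onto the orthogonal complement of their sum in $F_k$. Define

$$\phi_\varnothing=g_i,\qquad\phi_{\tau_1\dots\tau_k}=U_kP_{k,\tau_k}\phi_{\tau_1\dots\tau_{k-1}}.$$

Since $\sum_\tau P_{k,\tau}$ is the identity on $F_k$, we have the exact expansion

$$Wg_i=\sum_{\boldsymbol\tau\in\mathcal T^K}\phi_{\boldsymbol\tau}.\tag{18}$$

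*The bad terms have a small sum.* Put $\delta=\vartheta/(K(2^r+1)^{2K})$. Each layer is a uniform $w$-subset of $[d]$. Hoeffding's inequality for sampling without replacement therefore concentrates each $|C_{k,\tau}|/w$ around $\nu(\tau)$. Intersecting with $F_k$ removes at most $T$ dimensions. So, very likely,

$$\Big|\frac{\operatorname{rank}P_{k,\tau}}{\dim F_k}-\nu(\tau)\Big|\le\frac\delta2\quad(\tau\in\mathcal T),\qquad |C_{k,\tau}|\ge\frac{\vartheta w}{2K2^r}\quad(\tau\ne*).\tag{19}$$

The estimate for $*$ follows from the others by subtraction, after applying Hoeffding's inequality with a tolerance smaller by a factor $2^{r}$. Fix a layout for which (19) holds for every $\mathcal G$.

For $k\ge2$, condition on $g_i,U_1,\dots,U_{k-2}$. The family $(\phi_{\boldsymbol\tau})_{\boldsymbol\tau\in\mathcal T^{k-1}}$ is then the image of a fixed family of vectors of norm at most one under a uniform isometry onto $F_k$. For $k=1$, the same description holds for the single vector $g_i$. Apply (9) to $\phi+\phi'$ and $\phi-\phi'$ for each pair in the family. Together with (19), this shows that, very likely,

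$$\big|\langle P_{k,\tau}\phi,P_{k,\tau}\phi'\rangle-\nu(\tau)\langle\phi,\phi'\rangle\big|\le\delta$$

for all $k,\tau,\phi,\phi'$. Different symbols give orthogonal projections, and $U_k$ preserves inner products. Induction on $k$ gives

$$\Big|\langle\phi_{\boldsymbol\tau},\phi_{\boldsymbol\tau'}\rangle-\mathbf 1_{\{\boldsymbol\tau=\boldsymbol\tau'\}}\,\nu^{\otimes K}(\boldsymbol\tau)\Big|\le K\delta .$$

By (17),

$$\Big\|\sum_{\boldsymbol\tau\text{ bad}}\phi_{\boldsymbol\tau}\Big\|^2\le3\vartheta+|\mathcal T|^{2K}K\delta\le4\vartheta=\frac1{16R^2}.\tag{20}$$

*The other terms are nearly orthogonal to every query.* If $\boldsymbol\tau$ is not bad, the sets $C_{k,\tau_k}$ meet the conditions of Step 3. Take

$$n=\Big\lfloor\frac{\vartheta w}{3K2^r}\Big\rfloor,\qquad\eta=\frac1{4R(2K+1)2^{rK}}.$$

Both $n/d$ and $\eta$ are at least $\exp(-\operatorname{poly}(1/\epsilon))$. For sufficiently large $C$, the hypotheses of part (a) imply (10), and (19) gives $|C_{k,\tau_k}|\ge n+T$. There are at most $2^{rK}$ such sequences. By (16) and a union bound, very likely,

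$$\sum_{\boldsymbol\tau\text{ not bad}}|\langle z^t,\phi_{\boldsymbol\tau}\rangle|\le\frac1{4R}$$

at every step $t$ of phase $i$. Combining this with (18) and (20) proves (15).

Finally, take a union bound over the phases and over the events in (14). After increasing $C$, the success probability within $TKd/7$ queries is at most $e^{-2\gamma d}$.

**Step 6: Allow several schedules and random seeds.** The distribution in Step 5 does not depend on the schedule. Fix the seed of a method with at most $e^{\gamma d}$ schedules. For each of them, define an oblivious method that follows the original until it first departs from that schedule, and queries the origin afterwards. This needs one extra bit, which the choice of $C$ absorbs.

Whenever the original method succeeds, one of these oblivious methods succeeds. Its success probability is thus at most $e^{\gamma d}e^{-2\gamma d}$. Averaging over the seed completes the proof of both parts. ∎

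## C Proof of Theorem 2

The function $\Phi+L\|\cdot-x\|^2$ is $L$-strongly convex. Its minimizer $\hat x$ satisfies $\nabla\Phi_{1/2L}(x)=2L(x-\hat x)$. Therefore

$$\|\nabla\Phi_{1/2L}(x)\|^2\le8L\big(\Phi(x)-\Phi_{1/2L}(x)\big).\tag{21}$$

### C.1 Proof of Part (a)

**Step 1: Reduce to a small gradient of $\Psi$.** The function $\Psi$ is $L$-weakly convex and $(L+L^2/\sigma)$-smooth. It satisfies $\Phi-\sigma D^2/2\le\Psi\le\Phi$, so $\Psi(0)-\inf\Psi\le2\Delta$ for small $\epsilon$.

Suppose $\|\nabla\Psi(x)\|\le\epsilon/4$. For $y=y_\sigma(x)$, we have $y=\mathcal P_{\mathcal Y}[y+\beta(c(x)-\sigma y)]$. Hence $\|\mathfrak g(x,y)\|\le\epsilon/4+\sigma D$, which is at most $\epsilon$ for the first choice of $\sigma$.

Strong convexity also gives
$$\Phi_{1/2L}(x)\ge\Psi(x)-\frac{\|\nabla\Psi(x)\|^2}{2L}.$$
By (21), $\|\nabla\Phi_{1/2L}(x)\|^2\le4L\sigma D^2+\epsilon^2/4$. This is at most $\epsilon^2$ for the second choice of $\sigma$.

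**Step 2: Analyze the inner loop with errors.** The function $\Psi_j=\Psi+L\|\cdot-z_j\|^2$ is $L$-strongly convex and $L'$-smooth, where $L'=3L+L^2/\sigma$. Let $a^*$ be its minimizer and put $\tau=\sqrt{L/L'}$. Starting from $a=a'=z_j$, Nesterov's method iterates

$$x=\frac{a+\tau a'}{1+\tau},\qquad a\leftarrow x-\frac{\nabla\Psi_j(x)}{L'},\qquad a'\leftarrow(1-\tau)a'+\tau\Big(x-\frac{\nabla\Psi_j(x)}L\Big).$$

From any pair $(a,a')$, an exact step contracts the potential
$$\mathcal V=\Psi_j(a)-\Psi_j(a^*)+\tfrac L2\|a'-a^*\|^2$$
by a factor $1-\tau$ (see d'Aspremont et al., 2021, Chapter 4).

The function $\sqrt{\Psi_j-\Psi_j(a^*)}$ is $\sqrt{L'/2}$-Lipschitz. A gradient error of norm at most $\delta$ therefore adds at most $\delta/\sqrt{L'}$ to $\sqrt{\mathcal V}$. After $k$ steps,

$$\sqrt{\mathcal V_k}\le e^{-k\tau/2}\sqrt{\mathcal V_0}+2\delta/\sqrt L .$$

If $\Psi(z_j)\le\Psi(0)$, then $\mathcal V_0\le4\Delta$. Put $\epsilon'=\epsilon^2/(512L')$ and $\delta=\sqrt{L\epsilon'}/4$. A fixed number $\mathcal O(\tau^{-1}\log(1/\epsilon))$ of steps then gives a point $z_{j+1}$ with $\Psi_j(z_{j+1})\le\min\Psi_j+\epsilon'$.

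**Step 3: Count outer steps.** We have $\|\nabla\Psi_j(z_{j+1})\|\le\epsilon/16$. If $\|\nabla\Psi(z_{j+1})\|>\epsilon/4$, then $2L\|z_{j+1}-z_j\|\ge\epsilon/8$, and so

$$\Psi(z_{j+1})\le\Psi(z_j)-L\|z_{j+1}-z_j\|^2+\epsilon'\le\Psi(z_j)-\frac{\epsilon^2}{512L}.$$

Thus $\mathcal O(L\Delta/\epsilon^2)$ outer steps suffice, using $\mathcal O(N_\epsilon\log(1/\epsilon))$ gradient estimates in total. Each $z_j$ is queried at the start of its inner loop. Until success, and as long as the errors are at most $\delta$, all iterates and gradients have norm $\operatorname{poly}(1/\epsilon)$.

**Step 4: Implement the estimates.** Forward differences of $f(\cdot,y)$ with radius $r_0$ have total error at most $L\sqrt d\,r_0/2$. With a suitable $r_0$, numbers of $\mathcal O(B)$ bits keep the difference and rounding errors below $\delta/2$. For the cyclic schedule, two sweeps supply the base value and all the differences.

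For uniform blocks, sample $\lceil(d/b)\log(1/p)\rceil$ blocks at each point. Each coordinate is missed with probability at most $p$. The missed part of the gradient thus has expected squared norm at most $p\|\nabla\Psi(x)\|^2$. Take $p$ to be a sufficiently large power of $\epsilon$. By Markov's inequality and a union bound over the first failure, all missed parts have norm at most $\delta/2$ with probability at least $0.9$. Each estimate costs $\mathcal O(d\log(1/\epsilon))$ queries.

Store all the rounded estimates, including the one being assembled, and let $Z_t$ be their span. Every iterate is a fixed linear combination of them. The only other data are the current rounded multiplier and base value. This gives the stated bounds on $q$ and $S$. ∎

### C.2 Proof of Part (b)

The model
$$M_x(a)=\max_{y\in\mathcal Y}\big\{f(x,y)+\langle\nabla_xf(x,y),a-x\rangle\big\}$$
satisfies $|M_x(a)-\Phi(a)|\le\frac L2\|a-x\|^2$. Let $x^+$ minimize $M_x+\frac L2\|\cdot-x\|^2$ over the ball of radius $\sqrt{\Delta/L}$ around $x$. If $\Phi(x)\le\Phi(0)$, this ball contains $\hat x$. By (21),

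$$\Phi(x^+)\le M_x(\hat x)+\tfrac L2\|\hat x-x\|^2\le\Phi_{1/2L}(x)\le\Phi(x)-\frac{\|\nabla\Phi_{1/2L}(x)\|^2}{8L}.$$

Store the values and forward differences of $h$ and $c$ with $\mathcal O(B)$ bits per entry. They approximate the model on this ball, uniformly in $y$, to any fixed power of $\epsilon$. The model error and the rounding of $x^+$ can therefore be made to add at most $\epsilon^2/(16L)$ to the right-hand side.

Each step from a point that is not $\epsilon$-Moreau-stationary then decreases $\Phi$ by at least $\epsilon^2/(16L)$. There are at most $16L\Delta/\epsilon^2$ such steps. Each uses three sweeps: one for the base value, one for the differences, and one to assemble $x^+$. The subspace $Z_t$ is spanned by $x$ and its partially updated copy, so $q=2$. ∎
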